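# Breaking Ties in Combinatorial Linear Programs: Least Index, Lexicography, and Pulling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear program is available only through a step-length oracle, the oracle decides which of several tied constraints is reported, and the classical anti-cycling rules cannot be applied directly. We determine the cost of simulating them on a random family of programs with $n$ variables and $N$ implicit constraints, where $2\le N\le 2^{\gamma n}$ for a constant $\gamma>0$. Consider a deterministic routine that follows Bland's rule from every starting basis, or Charnes' lexicographic rule from one specified basis under every pricing rule. With high probability it must make $2^{\Omega(n)}$ oracle calls in some pivot or keep $\Omega(nN)$ bits, a constant fraction of the whole program. This holds for every numbering of the constraints fixed before pivoting begins, even one tailored to the program, and both bounds are tight up to the constants. In contrast, on every rational full-dimensional polytope a different symbolic perturbation prevents cycling under all pricing rules, and its pivots can be computed in oracle-polynomial time from the current basis, the starting basis, and one interior point.

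## 1 Introduction

The two classical remedies for cycling in the simplex method both begin by numbering the constraints. The lexicographic rule (Charnes, 1952; Dantzig, Orden, and Wolfe, 1955) relaxes constraint $i$ by $\varepsilon^i$ and leaves pricing unrestricted. Bland's rule (1977) always selects the eligible constraint of least index. For a program that is written out, neither rule adds much to the cost of a pivot.

Many combinatorial linear programs are not written out. Boyd (1991) studied degeneracy when the only access to the constraints is an oracle that returns the longest feasible step in a given direction, together with one constraint that ends the step. He gave two finite procedures, steepest ascent and closest ascent, that accept whichever constraint is returned but restrict the choice of direction. His motivation was that the classical rules consult active constraints outside the basis.

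That observation leaves room for a simulation. Linear programs can be solved with polynomially many oracle calls (Grötschel, Lovász, and Schrijver, 1988; see also Dadush, Végh, and Zambelli, 2026), so a few more calls might locate the constraint that a classical rule wants. Moreover, the rules are valid for any numbering, and one is free to choose a numbering that makes the search easy. For example, given optimization over a 0/1 polytope, the lexicographically first vertex in a halfspace can be found by fixing one coordinate at a time.

In this paper we show that in general no fixed numbering helps. On almost all programs of a simple family, a deterministic simulation of either rule needs exponentially many calls in a single pivot, or enough memory to write out a constant fraction of the constraints. The numbering and the initial memory may be prepared with full knowledge of the program. We then show that unrestricted pricing is not itself the obstacle. On rational full-dimensional polytopes, a perturbation of the form $\varepsilon-\varepsilon^{i+1}$, suitably scaled and numbered, can be followed in oracle-polynomial time per pivot.

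Earlier work on these rules and on degeneracy mainly counts pivots. This includes the lower bounds of Avis and Chvátal (1978) and of Disser, Loho, Maat, and Mosis (2026), and the short degenerate pivot sequences of Kukharenko and Sanità (2023) and of Black, Kafer, and Sanità (2026). Tradeoffs between memory and oracle calls are known for convex feasibility (see Yu and Blanchard, 2026), but that problem becomes easy once there is enough memory for the ellipsoid method. Our bounds concern the cost of one pivot and persist with exponentially large memory. We know of no earlier bound of this kind that holds for all numberings.

## 2 Background

We consider programs

$$(P)\qquad \max\ cx\quad\text{s.t.}\quad Ax\le b$$

in $n$ variables with a bounded feasible region, and refer to the inequalities as rows. A *basis* is a set of $n$ linearly independent rows. It is feasible if the point at which they are all tight is feasible.

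A pivot releases a basis row whose edge direction $d$ has $cd>0$. A row is *blocking* if it is tight at the end of the longest feasible step along $d$ and violated beyond it. One blocking row enters the basis. Access to the rows is through an oracle for the following problem of Boyd (1991).

**Problem STEP:** For a feasible point and a direction $d\ne0$, report the length of the longest feasible step and one blocking row.

Given a numbering $\nu$ of the rows, *Bland's rule* releases the improving row of least number and brings in the blocking row of least number.

The *lexicographic rule* started at a feasible basis $B_0$ replaces $b_i$ by $b_i+\varepsilon^{\nu(i)}$ for every $i\notin B_0$, where $\varepsilon>0$ is sufficiently small. The perturbed program is nondegenerate. Any improving row may be released, and the entering row is the unique blocking row of the perturbed program.

An *$(S,q)$-routine* is a deterministic procedure with $S$ bits of memory that persist between pivots. At each pivot it is handed the inequalities of the current basis and told which is released. It makes at most $q$ oracle calls, at feasible points of its choice, outputs the entering inequality up to positive scaling, and may rewrite its memory. Computation and scratch space within a pivot are unlimited.

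A routine *implements* one of the two rules on $(P)$ if there are a numbering and an initial memory content, both depending arbitrarily on $(P)$, for which its outputs agree with the rule.

- For Bland's rule, agreement is required from every feasible starting basis.
- For the lexicographic rule, agreement is required from one specified basis $B_0$, for every sequence of improving releases.

Thus one numbering serves all runs. One could instead number the rows as a particular run discovers them, storing each of them. Such a numbering varies from run to run and is not covered by our lower bounds.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. We use Hoeffding's inequality (1963): a sum of $p$ independent variables with values in $[0,1]$ falls at least $\delta p$ below its mean with probability at most $e^{-2\delta^2p}$, and likewise above. We put $\gamma=10^{-7}$ and make no attempt to optimize this constant.

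## 3 Concealed Constraints

In this section and the next two, $n=2p+1$ is sufficiently large and $2\le N\le2^{\gamma n}$. The variables are $x=(u,v,t)$ with $u,v\in\mathbb R^p$. Let $\rho=3p/8+1/80$, and for $z\in\{0,1\}^p$ define the linear function

$$s_z(u,v,t)=\sum_{k:\,z_k=0}u_k+\sum_{k:\,z_k=1}(t-u_k)-\frac1{20}\sum_kv_k-\rho t .$$

For $u\in[0,1]^p$ and $v\ge0$ we have $s_z(u,v,1)=\|u-z\|-\|v\|/20-\rho$.

Let $Z$ be a list of $N$ independent uniform points of $\{0,1\}^p$, called *centers*. The program $P(Z)$ maximizes $t$ subject to

$$u\ge0,\qquad v\ge0,\qquad \sum_k(u_k+v_k)\le2pt,\tag{1}$$

$$u_k+pv_k\le t\qquad(k=1,\dots,p),\tag{2}$$

$$s_z(u,v,t)\ge0\qquad(z\in Z),\tag{3}$$

$$t\le1.\tag{4}$$

After scaling, all coefficients are integers of absolute value $O(n)$. All rows except (4) are tight at the origin, and the $n$ rows (1) form a feasible basis $B_0$. For $v=0$ and $t=1$, the rows (3) remove Hamming balls from a cube, in the manner of the canonical cuts of Balas and Jeroslow (1972).

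We fix a natural oracle. If one of the explicit rows (1), (2), (4) is blocking, it reports the first such row in a fixed order. Otherwise it reports the blocking row (3) with the least value of $s_z(d)$, breaking ties by the lexicographic order of the centers.

The idea is that each row hides a region from the oracle. A pivot rule can be led into that region and up to the ball around another center. The route reveals some information about this center, but too little to find its ball from a feasible point.

Call each of the $N+p$ rows (2) and (3) a *screen*. To a screen $g$ we attach a point $r$, a number $\kappa$, and a set of *targets*.

- If $g$ is the row of a center, then $r$ is that center, $\kappa=0.26$, and the targets are the other $N-1$ centers.
- If $g$ is row $i$ of (2), then $r=0$, $\kappa=0.1$, and all $N$ centers are targets.

For each screen and each of its targets $z$, form a set $\Delta$ by including each index $k$ with $z_k\ne r_k$ independently with probability $\kappa$. The *trail* of $z$ is the sequence $y^0=r,y^1,\dots,y^\ell$ obtained by flipping the coordinates in $\Delta$ in increasing order. Coordinate $i$ is skipped when $g$ is row $i$ of (2). Thus $\|y^j-r\|=j$ and $\|y^j-z\|=\|r-z\|-j$. The sets $\Delta$ are used only in the analysis.

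**Lemma 1** *With probability $1-2^{-\Omega(n)}$, the following hold for every screen and each of its targets $z$:*

1. *$\|z-r\|$ is within $p/1000$ of $p/2$,*
2. *$|\Delta|$ is within $p/1000$ of $\kappa p/2$, and*
3. *$\|z'-y^j\|\ge0.499p$ for every other target $z'$ and every point $y^j$ on the trail of $z$.*

**Proof.** Each quantity is binomial with $p$ trials; for the third, note that $z'$ is independent of the trail of $z$. There are $O(p^2N^3)$ conditions, and each fails with probability at most $2e^{-2p/10^6}$. Since $N\le2^{\gamma n}$, the union bound gives the result. □

**Lemma 2** *Let $X_1,\dots,X_M$ be independent random elements of a finite set. A deterministic procedure adaptively makes at most $K$ probes. Each probe is a set $E$ with $\Pr(X_j\in E)\le\beta$ for all $j$, and it exposes the index and value of every $X_j$ in $E$. Then all $M$ elements are exposed with probability at most $(K\beta)^M$.*

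**Proof.** Prescribe for each $j$ the time $\tau_j\le K$ at which $X_j$ is first exposed. Under this prescription, probe number $\tau$ is a function of the elements with $\tau_j<\tau$. Sampling the elements in order of $\tau_j$ shows that all of them fall in their prescribed probes with probability at most $\beta^M$. There are $K^M$ prescriptions. □

A *search* for a screen $g$ is a deterministic procedure that is given the row $g$ and its sets $\Delta$. It performs at most $2^{3\gamma n}$ operations, each an oracle call or a guess of a point of $\{0,1\}^p$. It *succeeds* if all its calls are made at feasible points and every target is among its guesses.

**Lemma 3** *For a fixed screen and a fixed search, the probability that condition 2 of Lemma 1 holds and the search succeeds is at most $2^{-2\gamma nN}$.*

**Proof.** Condition on $r$ and on the sets $\Delta$ of this screen, and assume they satisfy condition 2. The targets are then independent and have independent coordinates. Outside its set $\Delta$, a target differs from $r$ in each coordinate with probability $\pi=(1-\kappa)/(2-\kappa)$.

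We begin by identifying probes of small probability. Call $u\in[0,1]^p$ *admissible* if $g$ is a row (2), or if $g$ is a row (3) and $\|u-r\|\ge\rho$. For every target $z$,

$$\mathbb E\,\|u-z\|\ \ge\ \pi(p-|\Delta|)+(1-2\pi)\sum_{k\notin\Delta}|u_k-r_k| .$$

If $g$ is a row (2), then $\pi=9/19$ and $|\Delta|\le0.051p$, so the right side exceeds $0.44p$. If $g$ is a row (3), then $\pi=37/87$ and $|\Delta|\le0.131p$. For admissible $u$ the last sum is at least $\rho-|\Delta|$, so the right side is at least

$$\tfrac{37}{87}(0.869p)+\tfrac{13}{87}(0.244p)>0.405p .$$

Hence for admissible $u$, the ball $E(u)=\{z:\|u-z\|\le0.38p\}$ contains any given target with probability at most $\beta=e^{-p/800}$. A single point has probability at most $(1-\pi)^{0.869p}\le\beta$.

We next show that one such probe suffices to answer an oracle call. Let $R$ be the polytope defined by (1), (2), (4), and $g$. If $(u,v,1)\in R$, then $u$ is admissible and $\|v\|\le1$. Probing $E(u)$ therefore exposes every target with $s_z(u,v,1)\le0$.

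After probing, we answer the call as the oracle would for the program consisting of $R$ and the exposed rows, and we stop if the starting point is infeasible for that program. For a call at a feasible point of $P(Z)$, this answer is correct provided the row reported by the true oracle belongs to $R$ or has been exposed. Let $e$ be the end of the longest step in $R$ along the given direction $d$. There are three cases.

- Suppose $e\ne0$. Then $e$ is a positive multiple of a point $(u,v,1)\in R$, and we probe $E(u)$. Every row (3) that is blocking in $P(Z)$ has $s_z(e)\le0$, so it is exposed or is $g$.
- Suppose $e=0$ and an explicit row is blocking in $R$. The origin is feasible for $P(Z)$, so the true oracle also reports an explicit row. No probe is needed.
- Suppose $e=0$ and no explicit row is blocking. Then $d$ satisfies (1) and (2), and $g$ is a row (3) with $s_r(d)<0$. Scale $d$ to have $t=1$, and let $o=(\frac12\mathbf 1,0,1)$. The point $o$ satisfies (1) and (2), and all functions $s_z$ have the same positive value there. Let $(u,v,1)\in R$ be the point between $o$ and $d$ at which $s_r$ vanishes, and probe $E(u)$. The center $z$ reported by the true oracle has $s_z(d)\le s_r(d)$, hence $s_z(u,v,1)\le0$. So it is exposed or is $r$.

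Finally, treat each guess as a probe of one point. If the search succeeds, the simulation exposes all targets, of which there are at least $N/2$. Since $2^{3\gamma n}\beta\le2^{-4\gamma n}$, Lemma 2 completes the proof. □

This probability is small enough to permit a union bound over all contents of the memory. Counting arguments of this general kind are familiar from lower bounds for computation with advice, as in Yao (1990).

## 4 Least Index

In any numbering some center comes last. Bland's rule must prefer every other center to it, including one that it hides.

**Theorem 1** *Let $n=2p+1$ and $2\le N\le2^{\gamma n}$, and fix an $(S,q)$-routine with $S\le\gamma nN$ and $q\le2^{\gamma n}$. With the oracle of Section 3, the probability that the routine implements Bland's rule on $P(Z)$ is $2^{-\Omega(n)}$.*

**Proof.** Suppose that the routine implements the rule and that the conclusions of Lemma 1 hold. Let $g$ be the row (3) with the largest number. Let $z$ be a target of $g$, and let $y$ be the last point of its trail. Then

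$$\|y-z\|\le0.501p-0.129p=0.372p .$$

Form a basis at the origin from the following rows: all of $v\ge0$; both $u_1\ge0$ and row 1 of (2); and, for each $k\ge2$, the row $u_k\ge0$ if $y_k=0$ or row $k$ of (2) if $y_k=1$. The identity

$$t=u_1+pv_1+(t-u_1-pv_1)$$

shows that exactly three rows of this basis are improving. They are the same three rows for every target, so Bland's rule releases the same one for every target.

Scaled to $t=1$, each of the three edge directions has $u_k=y_k$ and $v_k=0$ for $k\ge2$, while $(u_1,v_1)$ is $(1,0)$, $(0,1/p)$, or $(0,0)$. Such a direction $d$ satisfies (1) and (2). Moreover,

$$s_z(d)\le0.372p+1-\rho<0,\qquad s_{z'}(d)\ge0.499p-2-\rho>0$$

for every other target $z'$. The step therefore has length zero, and the only blocking rows are the row of $z$ and possibly $g$. By the choice of $g$, the routine outputs the row of $z$.

Now consider the search that, for each trail, resets the routine to its initial memory, presents this basis and released row, and guesses the center of the row returned. It uses at most $N(q+1)\le2^{3\gamma n}$ operations and succeeds. It is specified by the position of $g$ in the list $Z$, a memory content, and one of three rows. By Lemma 3, the probability that condition 2 holds and any of these searches succeeds is at most

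$$3N\,2^S\,2^{-2\gamma nN}=2^{-\Omega(n)} .$$

Adding the failure probability in Lemma 1 completes the proof. □

## 5 Lexicography

The lexicographic rule needs a further argument. It is started from one basis only, it visits only bases that are feasible for the perturbed program, and the routine can gather information along the way. The hard pivots must therefore occur on actual runs, whatever the numbering.

**Theorem 2** *Let $n=2p+1$ and $2\le N\le2^{\gamma n}$, and fix an $(S,q)$-routine with $S\le\gamma nN$ and $q\le2^{\gamma n}$. With the oracle of Section 3, the probability that the routine implements the lexicographic rule on $P(Z)$ from the basis $B_0$ of rows (1) is $2^{-\Omega(n)}$.*

**Proof.** Suppose that the routine implements the rule and that the conclusions of Lemma 1 hold. Let $g$ be the screen with the least number, and hence the largest perturbation. Write this row as $gx\le0$, and fix one of its targets $z$.

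We begin by lifting the trail of $z$ to $\mathbb R^n$. If $g$ is a row (3), put $x^j=(y^j,0,1)$. Then

$$gx^j=\rho-j,\qquad s_z(x^j)=\|z-r\|-j-\rho .$$

If $g$ is row $i$ of (2), put $x^j=(y^j,(2p-j)e_i,1)$, where $e_i$ is the $i$th unit vector. Then

$$gx^j=p(2p-j)-1,\qquad s_z(x^j)=\|z\|-j-\frac{2p-j}{20}-\rho .$$

In both cases $gx^j$ is positive and strictly decreasing for $0\le j\le\ell$.

Each $x^j$ satisfies the rows of (1) and (2) other than $g$, and exactly $n-1$ of them are tight. For each $k$, one of $u_k\ge0$ and row $k$ of (2) is tight. The remaining tight rows are $v\ge0$, except that in the second case the last row of (1) replaces $v_i\ge0$. These rows determine $x^j$ given $t=1$, so they are independent. Consecutive points share $n-2$ of them.

Every other target $z'$ has $s_{z'}(x^j)\ge0.499p-0.1p-\rho>0$. The same estimate gives $s_z(x^0)>0$. On the other hand, $s_z(x^\ell)$ is at most $0.372p-\rho$ in the first case and at most $0.355p+1-\rho$ in the second, so it is negative. No $s_z(x^j)$ is zero, because $\rho$ is not a multiple of $1/20$.

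Let $h$ be the last index with $s_z(x^h)>0$, and let $x^*$ be the point strictly between $x^h$ and $x^{h+1}$ at which $s_z$ vanishes. Among (1)–(3), the rows tight at $x^*$ are the $n-2$ shared rows and the row of $z$.

We next turn these points into pivots. Let $L$ be the polyhedron defined by (1)–(3), with $gx\le0$ replaced by $gx\le1$. Divide each of $x^0,\dots,x^h,x^*$ by its value of $gx$. The resulting points are nondegenerate vertices of $L$, consecutive ones are adjacent, and $t$ strictly increases along the sequence.

Now magnify the perturbed program by the factor $\varepsilon^{-\nu(g)}$. The right-hand side of $g$ becomes 1. As $\varepsilon\to0$, those of the other rows (1)–(3) tend to 0, and that of (4) tends to infinity. Nondegenerate vertices persist under small changes of the right-hand side. The same bases therefore form an improving path of the perturbed program, and its last pivot brings in the row of $z$. The bases and released rows presented along this path are determined by $g$ and the trail. The first basis $B_g$ depends only on $g$.

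We claim that $B_g$ is reached on some run. The slacks of the rows (1) sum to $2pt$, and these rows are not perturbed. Hence the origin is the unique minimizer of $t$ in the perturbed program, and every other vertex has a neighbor with smaller $t$. Descending from $B_g$ to the origin and reversing the path gives a sequence of improving pivots from $B_0$ to $B_g$. Fix one such sequence, and let $\sigma$ be the memory content at its end.

We conclude by constructing a search. For each trail, reset the memory to $\sigma$ and present the successive bases and released rows of the lifted trail. When the routine outputs a row (3), guess its center and go to the next trail. This search uses at most $N(pq+1)\le2^{3\gamma n}$ operations and succeeds. It is specified by the position of $g$ among the screens and by $\sigma$. By Lemma 3, the probability that condition 2 holds and any such search succeeds is at most

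$$(N+p)\,2^S\,2^{-2\gamma nN}=2^{-\Omega(n)} .$$

Together with Lemma 1 this proves the theorem. □

Both theorems are tight up to the value of $\gamma$. With $pN$ bits a routine can store $Z$ and make no calls. With no memory it can recover $Z$ by $2^p$ calls at the origin, since the direction $(z,0,1)$ returns the row of $z$ whenever $z$ is a center. In either case it can number the rows by sorting them and then follow either rule.

The proof of Theorem 2 depends on one screen being perturbed by an amount of larger order than all the others. Rescaling the rows therefore does not avoid the bound.

## 6 Pulling

The last remark suggests relaxing all rows outside the starting basis by amounts of the same order, as in the first stage of Wolfe's procedure (1963), and breaking the remaining ties by *tightening* rows. In the polar polytope, relaxing and tightening lexicographically correspond to placing and pulling triangulations (see Lee, 1991). We show that a pivot of the resulting rule reduces to the greedy form of Carathéodory's theorem used by Grötschel, Lovász, and Schrijver (1988, Section 6.5).

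Assume that the feasible region of $(P)$ is a full-dimensional polytope. Assume also that the rows define distinct halfspaces and are rational, with encoding length at most a known bound $\varphi$. Let $B_0$ be any feasible basis and $x^\circ$ a rational interior point. "Polynomial" will mean polynomial in $n$, $\varphi$, and the encoding length of $x^\circ$.

Translate $x^\circ$ to the origin and scale the rows to the form $a^ix\le1$. The polytope $Q=\operatorname{conv}\{a^i\}$ contains the origin in its interior. Call a row *essential* if it belongs to $B_0$ or is a vertex of $Q$. Number the essential rows $1,2,\dots$ in the lexicographic order of the vectors $a^i$; these numbers are never computed. Put $h_i=0$ for $i\in B_0$ and $h_i=1$ otherwise, and give essential row $i$ the right-hand side

$$b_i(\varepsilon)=1+h_i\varepsilon-\varepsilon^{i+1}.\tag{5}$$

Give every other row the right-hand side $1+2\varepsilon$. Such a row is a convex combination of vertices of $Q$, so it is never tight at a feasible point and can be ignored. Finally, let

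$$\hat Q=\operatorname{conv}\big(\{(a^i,0):i\in B_0\}\cup(Q\times\{1\})\big).$$

By Cramer's rule there is a computable $\delta>0$ of polynomial length such that the coefficients of any row in any basis are less than $1/\delta$ in absolute value.

**Algorithm Pull**

*Given:* A basis $B$ that is feasible for the perturbed program, and a released row $s\in B$.

*Purpose:* Find the entering row.

1. Let $w=\sum_{i\in B-\{s\}}a^i-\delta a^s$. Find the least $\alpha>0$ with $w/\alpha\in Q$, and let $y$ be the lowest point of $\hat Q$ above $w/\alpha$.

2. Let $f$ be the lexicographically least vertex of the smallest face of $\hat Q$ containing $y$. Record the row given by its first $n$ coordinates.

3. If $y\ne f$, replace $y$ by the last point of $\hat Q$ on the ray from $f$ through $y$, and return to step 2.

4. Output the recorded row that is not in $B$.

We use the following results of Grötschel, Lovász, and Schrijver (1988, Lemma 6.2.4 and Theorem 6.4.9). For rational polytopes, the encoding lengths of vertices and of defining inequalities bound each other polynomially. Given such a bound, exact linear optimization and exact separation can each be performed in oracle-polynomial time from an oracle for the other.

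**Theorem 3** *Under the assumptions of this section and for all sufficiently small $\varepsilon>0$, the program perturbed by (5) is nondegenerate and has $B_0$ as a feasible basis. Algorithm Pull finds its entering row in polynomial time with polynomially many calls to any oracle for problem STEP, keeping only $B_0$, $x^\circ$, and $\varphi$ between pivots. Started from $B_0$ with these entering rows, the simplex method on $(P)$ is finite under every pricing rule.*

**Proof.** We begin with the perturbation. If $n+1$ essential rows were tight at one point, a linear dependence $\sum\mu_ia^i=0$ among them would give $\sum\mu_ib_i(\varepsilon)=0$. By (5) the left side is a nonzero polynomial in $\varepsilon$, so this cannot happen for small $\varepsilon$. The basic solution of $B_0$ moves by $O(\varepsilon^2)$, while every other row is relaxed by at least $\varepsilon-O(\varepsilon^2)$. Hence $B_0$ remains feasible.

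Letting $\varepsilon\to0$ shows that each feasible basis of the perturbed program is feasible for $(P)$, and that each of its pivots is a pivot of $(P)$. The perturbed objective value strictly increases, so no basis is repeated.

We next show that the algorithm is correct. Let $k$ be the entering row and $d$ the edge direction. Since $a^sd<0<a^kd$, the vector $-a^s$ has a positive coefficient on $a^k$ in the basis $B'=(B-\{s\})\cup\{k\}$. By the choice of $\delta$, all coefficients of $w$ in $B'$ are positive. By complementary slackness and nondegeneracy, these coefficients form the unique solution $\lambda^*$ of

$$\min\Big\{\sum_i\lambda_ib_i(\varepsilon):\ \sum_i\lambda_ia^i=w,\ \lambda\ge0\Big\},$$

where the sums run over the essential rows. This holds for all small $\varepsilon$. Comparing powers of $\varepsilon$, we see that $\lambda^*$ first minimizes $\sum\lambda_i$, then minimizes $\sum h_i\lambda_i$, and then maximizes $\lambda_1,\lambda_2,\dots$ in turn.

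The first minimum is $\alpha$. The solutions attaining both minima, divided by $\alpha$, are exactly the convex representations of the point $y$ of step 1 by the points $(a^i,h_i)$. All these points are vertices of $\hat Q$. Any other vertex has the form $(a^i,1)$ with $i\in B_0$, and it cannot carry weight because $y$ is lowest.

A vertex can carry positive weight in a representation of $y$ exactly when it belongs to the smallest face containing $y$. Thus step 2 finds the first row that can have positive weight. Writing $y=\mu f+(1-\mu)y'$ with $y'\in\hat Q$, the weight $\mu$ is largest when $y'$ is the point found in step 3. That point lies in a proper subface not containing $f$, and the remaining weights must represent it. By induction the algorithm records precisely the support $B'$ of $\lambda^*$, in $n$ rounds, and outputs row $k$.

We conclude with the running time. A call to STEP at the origin in direction $d$ returns the length $1/\max_i a^id$ and a maximizing row. This is an optimization oracle for $Q$, and hence gives one for $\hat Q$. We therefore have separation oracles for both, and can optimize over their intersections with lines, as steps 1 and 3 require.

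For step 2, the smallest face containing $y$ is

$$\{f\in\hat Q:\ y+\eta(y-f)\in\hat Q\}$$

for a sufficiently small $\eta>0$ of length polynomial in that of $y$ and the data. Indeed, a facet inequality tight at $y$ holds at $y+\eta(y-f)$ exactly when it is tight at $f$, and the other facet inequalities hold there when $\eta$ is small. This face thus has a separation oracle, and its lexicographically least vertex is found by $n+1$ optimizations. Finally, each point $y$ that occurs is a normalized partial sum of $\sum_i\lambda_i^*(a^i,h_i)$, so its length is polynomial in every round. □

Theorem 3 applies to $P(Z)$ whenever the centers are distinct. There $B_0$, $\varphi$, and the interior point $(\frac14\mathbf 1,\frac1{8p}\mathbf 1,\frac12)$ do not depend on $Z$. So on the same programs, from the same basis and with the same oracle as in Theorem 2, the perturbation (5) can be followed with no persistent memory and polynomially many calls per pivot. As with the classical rules, no polynomial bound on the number of pivots is asserted.

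## 7 Conclusions

For any fixed numbering, a deterministic simulation of Bland's rule or of Charnes' lexicographic rule through a step-length oracle can require exponentially many calls in one pivot, unless its memory can hold a constant fraction of the program. This gives a precise and tight form to the observation that motivated steepest ascent and closest ascent. On rational full-dimensional polytopes, however, the freedom of pricing offered by the lexicographic rule can be kept at polynomial cost per pivot by changing the perturbation.

Several questions remain. We do not know whether the lexicographic rule can be followed with polynomial memory and polynomially many calls per pivot when the numbering may depend on the pricing decisions of the run. Our lower bounds also do not address randomized routines. Finally, algorithm Pull relies on the equivalence of optimization and separation, and a direct implementation for the subtour or cycle inequalities would be needed before it could compete with closest ascent in practice.
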